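# Rearranging Contextual Evidence: A Square-Root Threshold for Mediated Attribution in Rotary Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu et al. (2026a) attribute contextual override to individual components through a cumulative mediated effect, which integrates the downstream gradient along a component's trajectory as evidence is repeated. They prove that trajectories saturate and, under a regularity assumption, replace the integral by an endpoint score. We determine how far this approach extends beyond exact repetition.

We study pre-norm rotary transformers with smooth gated feed-forward blocks and standard frequencies, in real arithmetic, interpolating linearly between repetition counts. Suppose that $s(n)$ of the first $n$ evidence copies have their tokens in a second, fixed order. If $\sum_n s(n)^2/n^2$ is finite, all mediated effects converge and are stable. This condition is sharp for almost every choice of weights, given at least two layers, two heads per layer and a mild width condition. Under any nondecreasing budget that violates it, *reordering can make the mediated effects of all attention heads converge simultaneously to arbitrary prescribed values*. All component outputs and gradients nevertheless stay uniformly as close as desired to those of exact repetition, and have the same limits. For the same models, we find the exact order of the worst-case distortion at long finite horizons and show that random ordering makes every head's mediated effect unbounded almost surely.

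## 1 Introduction

Misleading evidence in a prompt can move a language model away from an answer that it otherwise gives correctly. Hu et al. (2026a) locate the responsible components by repeating the evidence and following each component's output $O_c$ and downstream gradient $G_c$. Their target quantity is the cumulative mediated effect $\int\langle G_c,dO_c\rangle$. They prove that $O_c$ converges under repetition. Assuming a nearly constant gradient and a nearly straight trajectory, they then approximate the integral by one gradient paired with the total displacement.

Evidence is rarely repeated exactly, and their method is also applied to persuasive passages and retrieved documents. One might hope that saturation and gradient stability suffice to justify the score, or that more gradient evaluations would repair it. We therefore ask: *how much irregularity in the evidence can the mediated effect tolerate?*

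We answer this for a very mild irregularity. The template comes in two versions with the same tokens, such as two sentences in either order, and we choose only which version each copy uses. Reordering about $\sqrt n$ of the first $n$ copies has a vanishing effect on activations, yet it gives complete control over the mediated effects of the heads. The situation resembles Riemann's rearrangement theorem for conditionally convergent series.

For the model class of Section 3.1, our contributions are as follows.

- **A Stability Guarantee.** For all weights, mediated effects converge and are stable when the running fraction of reordered copies is square-summable (Theorem 3.5).
- **A Matching Rearrangement Theorem.** For almost all weights, any nondecreasing budget beyond this condition realizes every vector of head-level mediated effects (Theorem 3.6). The weights are fixed, and only the order of the evidence is constructed.
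- **Tight Finite-Horizon Bounds and Random Order.** For almost all weights, reordering a small fraction $\varepsilon$ of $N\gg\varepsilon^{-2}$ copies can shift the head effects by $\Theta(\varepsilon^2N)$ along any direction (Theorem 3.7). Independent random ordering makes them unbounded (Theorem 3.8).

## 2 Related Work

**Inference under Repeated Evidence.** Hu et al. (2026a,b) prove convergence of hidden states under exact repetition by averaging over rotary phases. Hahn (2020) and Xiang (2026) bound the influence of a few tokens in a long context. Lee (2027) studies rotary transformers through token–phase statistics and uses words aligned with the phases to prove testing lower bounds. We use the phase averaging, layer recursion and phase alignment of these works, and Proposition 3.4 is a routine consequence of their methods. Their results concern states and outputs, whereas ours concern an integral along the trajectory.

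**Path Attribution and Its Failures.** The mediated effect is a form of conductance (Dhamdhere et al., 2019), which extends integrated gradients (Sundararajan et al., 2017) to hidden units. It is classical that such attributions depend on the path (Friedman, 2004). Kramár et al. (2024) and Zhang and Wang (2026) analyze the error of single-gradient approximations to activation patching. Dombrowski et al. (2019) manipulate explanations by optimizing continuous inputs so that gradients change. Bilodeau et al. (2024) prove impossibility results by varying the model. Our lower bounds hold for almost every fixed model, use only token reorderings, and leave the gradients almost unchanged. We know of no earlier threshold of this kind.

**Area Generated by Small Oscillations.** Uniformly small loops can accumulate a large signed area. This fact underlies rough path theory (Lyons, 1998) and oscillatory control (Sussmann and Liu, 1991). Our steering step is in the spirit of the Lévy–Steinitz theorem (see Rosenthal, 1987). The main new step is to show that a generic rotary transformer generates area in enough directions to control all of its heads at once.

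## 3 Mediated Effects under Reordered Evidence

We first define the model and the mediated effect, then state the stability bound and the matching constructions. All proofs are in Appendix A.

### 3.1 Problem Setup and Notation

Consider a causal pre-norm transformer with $L$ layers, $H$ heads per layer, width $d$ and even head dimension $d_h$. Normalization is $\mathrm{LN}(e)=e/\sqrt{\epsilon_0+|e|^2/d}$ with fixed $\epsilon_0>0$. Gains are absorbed into the weights.

For query state $e$ and key state $e'$ at distance $\delta$, head $c$ has logit and residual-space value
$$
\frac{\langle W_Q^c\mathrm{LN}(e),R(-\delta)W_K^c\mathrm{LN}(e')\rangle}{\sqrt{d_h}},
\qquad v_c(e')=W_O^cW_V^c\mathrm{LN}(e').
$$
Here $R(\delta)$ rotates coordinate plane $j$ by the angle $\omega_j\delta$. Each feed-forward (FFN) block is a sum of one or more neurons
$$
w^{\rm down}\,\sigma(w^{\rm gate}\cdot\mathrm{LN}(e))\,(w^{\rm up}\cdot\mathrm{LN}(e)).
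$$
The activation $\sigma$ is real analytic with $\sigma(0)=0$ and $\sigma'(0)\ne0$, as SiLU and GELU are.

Following Hu et al. (2026a), the answer-shift metric is $g=\langle\Delta,E\rangle$, where $E$ is the final state at the last position. The parameter vector $\theta$ consists of the embeddings, the weights and $\Delta$. "Almost every" refers to Lebesgue measure on $\theta$.

**Assumption 3.1 (Frequencies).** We have $\omega_1\neq0$, and there are $c_0,D_0>0$ such that $|1-e^{\mathrm i m\cdot\omega}|\ge c_0|m|^{-D_0}$ for all integer vectors $m$ with $m\cdot\omega\neq0$.

We assume this throughout. It holds for the standard frequencies $\omega_j=B^{-2(j-1)/d_h}$ with integer base $B\ge2$. Indeed, Lee (2027, Corollary 4) gives the inequality whenever $m\cdot\omega\notin2\pi\mathbb Z$, and a nonzero algebraic number never lies in $2\pi\mathbb Z$.

Fix a query $y$, a nonempty suffix $z$, and a template $x$ of length $T$ with token set $\mathcal V_x$. Let $x'\ne x$ be any permutation of the tokens of $x$. A **schedule** is a set $S\subseteq\{1,2,\dots\}$. Its $n$-copy prompt is
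$$
y\,\|\,x^{[1]}\|\cdots\|x^{[n]}\,\|\,z,
\qquad x^{[k]}=\begin{cases}x'&k\in S,\\ x&k\notin S.\end{cases}
$$
Write $s(n)=|S\cap[1,n]|$. Exact repetition is the schedule $S=\varnothing$.

For a head or neuron $c$, let $O_c^S(n)$ be its residual-space output at the last position, and let $G_c^S(n)=\nabla_{O_c}g$. The vector $X^S(n)$ collects all these outputs and gradients.

**Definition 3.2 (Cumulative Mediated Effect).**
$$
I_c^S(N)=\sum_{n=0}^{N-1}\Big\langle \frac{G_c^S(n)+G_c^S(n+1)}2,\;O_c^S(n+1)-O_c^S(n)\Big\rangle .
$$

This is the integral in Definition 3.1 of Hu et al. (2026a), with outputs and gradients interpolated linearly between repetition counts. Its limit, when it exists, is the *exhaustive* mediated effect.

**Assumption 3.3 (Setting of the Lower Bounds).** We have $L\ge2$, $H\ge2$ and $d\ge\max(3,|\mathcal V_x|)$. The target family $\mathcal C$ is either the set of all $LH$ heads or a single neuron outside the last layer.

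Last-layer neurons have constant gradient, so their endpoint score is exact. We write $I_{\mathcal C}=(I_c)_{c\in\mathcal C}$. Constants may depend on the model and on $x,x',y,z$, but not on $S$, $N$ or $\varepsilon$.

### 3.2 Stability below the Threshold

Sparse reordering barely changes the trajectory.

**Proposition 3.4 (Trajectory Stability).** *For every $\theta$, the vectors $X^S(n)$ are uniformly bounded, and*
$$
\sup_n|X^S(n)-X^\varnothing(n)|\le C\sup_{n\ge1} s(n)/n .
$$
*Moreover, $X^S(n)$ converges to the same limit $\bar X$ for every schedule with $s(n)=o(n)$.*

The mediated effect requires a stronger condition. Define $\|S\|^2=\sum_{n\ge1}s(n)^2/n^2$.

**Theorem 3.5 (Existence and Stability).** *For every $\theta$, every component $c$ and every schedule with $\|S\|<\infty$, the limit of $I_c^S(N)$ exists, and*
$$
\sup_N|I_c^S(N)-I_c^\varnothing(N)|\le C\big(\|S\|+\|S\|^2\big).
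$$

### 3.3 Rearrangement above the Threshold

Our main result shows that this growth condition cannot be weakened.

**Theorem 3.6 (Rearrangement).** *Under Assumption 3.3, the following holds for almost every $\theta$. Let $\Gamma\ge0$ be nondecreasing with $\sum_n\Gamma(n)^2/n^2=\infty$. For every $v\in\mathbb R^{\mathcal C}$ and $\varepsilon>0$, there is a schedule $S$ such that*
$$
s(n)\le\min\{\Gamma(n),\varepsilon n,\sqrt n\}\ \text{ for all }n,
\qquad \lim_{N\to\infty}I^S_{\mathcal C}(N)=v .
$$

Together, the two theorems give a dichotomy for schedules with $s(n)\le\min\{\Gamma(n),\varepsilon n\}$. If $\sum\Gamma(n)^2/n^2$ converges, the set of attainable limits shrinks to one point as $\varepsilon\to0$. If it diverges, that set is all of $\mathbb R^{\mathcal C}$ for every $\varepsilon$. A budget of order $\sqrt n/\log n$ is on the first side, and one of order $\sqrt{n/\log n}$ is on the second.

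The square root arises from rotation. When $k$ reordered copies are aligned with a rotary frequency, outputs and gradients circle their limits at distance about $k/n$. Each further copy then sweeps a signed area of order $(k/n)^2$. Copies of the opposite phase stop the rotation, and different frequencies produce different vectors of areas.

### 3.4 Finite Horizons and Random Order

**Theorem 3.7 (Finite-Horizon Distortion).** *Under Assumption 3.3, for almost every $\theta$ there are $c_1,C,\varepsilon_1>0$ with the following property. For $0<\varepsilon\le\varepsilon_1$, $N\ge C/\varepsilon^2$ and every unit vector $a\in\mathbb R^{\mathcal C}$,*
$$
c_1\varepsilon^2N\le\max_{S:\ s(n)\le\varepsilon n\ \forall n}\big\langle a,\,I_{\mathcal C}^S(N)-I_{\mathcal C}^\varnothing(N)\big\rangle\le C\varepsilon^2N .
$$

Divergence also occurs without an adversary.

**Theorem 3.8 (Random Order).** *Under Assumption 3.3, the following holds for almost every $\theta$. Let each copy belong to $S$ independently with probability $p\in(0,1)$. Then almost surely $X^S(n)\to\bar X$, while $I_c^S(N)$ is unbounded for every $c\in\mathcal C$.*

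These phenomena depend on the rotary encoding. If $\omega=0$, Lemma A.2 and identity (3) show that mediated effects converge for every schedule.

## 4 Consequences for Attribution

The score of Hu et al. (2026a) is $I_c^D=\langle G_c(N_m),O_c(N)-O_c(0)\rangle$, where $N_m\le N$ is an anchor. In this section Assumption 3.3 holds and $\theta$ lies outside the null sets above.

**Any Set of Heads Can Be the Pathway.** Apply Theorem 3.6 with $v$ the indicator of an arbitrary set of heads. Exactly those heads then have nonzero exhaustive effect. By Proposition 3.4, every score $I_c^D$, at every horizon and anchor, remains within $C\varepsilon$ of its value under exact repetition.

**More Anchors Do Not Give a Stable Estimator.** The score $I_c^D$ is uniformly bounded. Its worst-case error over the schedules of Theorem 3.7 is therefore $\Theta(\varepsilon^2N)$ once $\varepsilon^2N$ is large. More generally, consider an estimator that sees all of $X(0),\dots,X(N)$ and is $K$-Lipschitz in the maximum norm. Comparing exact repetition with the maximizing schedule shows that it errs by at least $(c_1\varepsilon^2N-CK\varepsilon)/2$ on one of the two.

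**Saturation and Gradient Stability Are Insufficient.** A neuron's output moves along a line. Fix a large $N_0$ and apply Theorem 3.6 to a neuron with $\varepsilon<1/N_0$. On $[N_0,\infty)$, its output and gradient are as close to constant as desired, yet it accumulates any prescribed effect. The directional assumption in Proposition 3.3 of Hu et al. (2026a) therefore cannot be dropped, or weakened to motion along a line.

## 5 Conclusion

Under repetition with two orderings of a template, the mediated effect is stable when the running fraction of reordered copies is square-summable. For almost every model in our class, any nondecreasing budget beyond this condition permits arbitrary head attributions, with almost unchanged activations and gradients. Extending the mediated-effect framework to irregular evidence thus requires control of the signed area of the trajectory, which saturation does not provide.

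## Limitations

The results assume real arithmetic, unbounded context and the architecture of Section 3.1. We do not treat shared keys, sliding windows or a final normalization. The constants are not explicit, so we make no claim about the size of the effect at practical lengths. An almost-everywhere theorem does not certify a particular checkpoint. We control all heads jointly but neurons only one at a time, and the lower bounds concern the interpolation in Definition 3.2. Nothing here contradicts the pruning measurements of Hu et al. (2026a).

## A Proofs

Appendices A.1–A.3 expand the trajectory around its limit and prove the stability results. Appendix A.4 constructs pulses that add a controlled area. Appendix A.5 shows that these areas point in enough directions. Appendices A.6–A.8 deduce the lower bounds.

### A.1 Detailed Notation

**Fourier Expansion.** Let $F_c(e,e',\delta)$ be the exponential of the logit of head $c$, multiplied by $(1,v_c(e'))\in\mathbb R^{1+d}$. Put
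$$
\Xi=\{m\cdot\omega:m\in\mathbb Z^{d_h/2}\},\qquad \rho_\xi=\sum_{m:\,m\cdot\omega=\xi}2^{-|m|_1}.
$$
The function $F_c$ is entire and periodic in the rotation angles, and LN is bounded with bounded derivatives of every order. Cauchy's estimates therefore give
$$
F_c(e,e',\delta)=\sum_{\xi\in\Xi}\kappa_c(e,e';\xi)\,(1,v_c(e'))\,e^{\mathrm i\xi\delta},
$$
where coefficient $\xi$ has $C^3$ norm at most $C\rho_\xi$. Each $\kappa_c$ is an entire function of the query and key vectors. By Assumption 3.1,
$$
\sum_{\xi\ne\eta}\frac{\rho_\xi}{|1-e^{\mathrm iT(\xi-\eta)}|}<\infty\qquad\text{for every }\eta\in\Xi. \tag{1}
$$

**Single-Token Computations.** Given functions $M_c:\mathbb R^d\to\mathbb R^{1+d}$, run the network on one token as follows. At state $e$, head $c$ outputs the last $d$ coordinates of $M_c(e)$ divided by the first. Let $X[M]$ denote the resulting outputs and gradients for the last token of $z$.

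The actual computation at position $t$ has this form. For $c$ in layer $\ell$, it uses
$$
M_c^t(e)=\frac1t\Big(F_c(e,e,0)+\sum_{t'<t}F_c(e,E_{\ell-1}(t'),t-t')\Big).
$$

**The Phase-Averaged Model.** Let $\pi_b$ be the relative frequency of token $b$ in $x$. Define, layer by layer,
$$
F_{c,b}(e;\xi)=\kappa_c(e,\bar e_{\ell-1}(b);\xi)\,\big(1,v_c(\bar e_{\ell-1}(b))\big),
\qquad \bar M_c=\sum_{b\in\mathcal V_x}\pi_bF_{c,b}(\cdot\,;0).
$$
Here $\bar e_\ell(b)$ is the state obtained from the embedding of $b$ after $\ell$ layers using $\bar M$. Put $\bar X=X[\bar M]$ and $\tilde X(n)=X^S(n)-\bar X$.

All attention sums below are averages of values of $F_c$. They and their convex combinations are uniformly bounded in $C^3$, with first coordinate bounded away from zero. By the chain rule, $X[M]$ is bounded and Lipschitz for the $C^1$ norm on this family, and
$$
X[\bar M+P]=\bar X+\Lambda P+O(\|P\|_{C^3}^2). \tag{2}
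$$
Here $\Lambda$ is a bounded linear map, which we extend to complex $P$.

**Sources.** Reordering one copy has the signature
$$
\varsigma_b(\xi)=\frac1T\sum_{j=1}^T\big(1_{x'_j=b}-1_{x_j=b}\big)e^{\mathrm i\xi(T-j+|z|)}.
$$
Since $x'$ is a permutation of $x$, we have $\varsigma_b(0)=0$.

A *source* is a pair $(h,b)$ of a head and a token in $\mathcal V_x$. Let $\mathcal J$ be the set of sources. Regarding $F_{h,b}$ as a perturbation of head $h$ alone, define
$$
X_{h,b}(\xi)=\varsigma_b(\xi)\,\Lambda F_{h,b}(\cdot\,;\xi),\qquad \hat X(\xi)=\sum_{i\in\mathcal J}X_i(\xi).
$$
Then $|\hat X(\xi)|\le C\rho_\xi$ and $\hat X(-\xi)=\hat X(\xi)^*$, where $*$ denotes complex conjugation.

**Averaging Operators.** For sequences $f\ge0$, put
$$
\operatorname{Av}f(n)=\frac1n\sum_{k\le n}f(k),\qquad
\mathsf Kf(n)=n^{-3/4}\sum_{k\le n}k^{-1/4}f(k).
$$
Direct summation gives
$$
\operatorname{Av}f\le\mathsf Kf,\quad \operatorname{Av}\mathsf Kf\le4\mathsf Kf,\quad
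\mathsf K(n^{-1})\le Cn^{-3/4},\quad \mathsf K(n^{-1/2})\le4n^{-1/2}.
$$
The operator $\mathsf K$ is bounded on $\ell^\infty$ and preserves convergence to zero. Schur's test with weight $n^{-1/2}$ shows that it is bounded on $\ell^2$. We write $\|f\|_W$ for the $\ell^2$ norm on an interval $W$.

**Signed Area.** Define the antisymmetric bracket
$$
[X,X']_c=\tfrac12\big(\langle G_c,O'_c\rangle-\langle G'_c,O_c\rangle\big),
$$
extended complex-bilinearly. Let $\Phi_c(\tilde X)=\langle\bar G_c,\tilde O_c\rangle+\frac12\langle\tilde G_c,\tilde O_c\rangle$. Expanding Definition 3.2 and telescoping gives
$$
I(N_2)-I(N_1)=\Phi(\tilde X(N_2))-\Phi(\tilde X(N_1))+\sum_{n=N_1}^{N_2-1}[\tilde X(n),\tilde X(n+1)]. \tag{3}
$$

### A.2 Response to Reordering

**Lemma A.1 (Comparison).** *Let $f(n)$ be the fraction of the first $n$ copies on which $S$ and $S'$ differ. Then $|X^S(n)-X^{S'}(n)|\le C(f+\mathsf Kf)(n)$.*

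*Proof.* Consider the suffix positions of the $n$-copy prompt, together with the positions of copy $n$ if the schedules agree there. Let $\mathrm{err}_\ell(n)$ be the largest difference between the two layer-$\ell$ states at these positions. Then $\mathrm{err}_0=0$.

Each such position has $t\ge n$. The query $y$ is identical in both runs, and each differing copy contributes $O(1)$ to the unnormalized attention sum. The layer-$\ell$ functions $M^t$ therefore differ by at most $C(f+\operatorname{Av}\mathrm{err}_{\ell-1})(n)$ in $C^1$. Hence
$$
\mathrm{err}_\ell\le C(\mathrm{err}_{\ell-1}+\operatorname{Av}\mathrm{err}_{\ell-1}+f).
$$
Induction gives $\mathrm{err}_\ell\le C(f+\mathsf Kf)$. The Lipschitz property of $X[\cdot]$ completes the proof. ∎

For $\xi\neq0$, define
$$
Y_n(\xi)=\frac1n\sum_{k\in S,\,k\le n}e^{\mathrm iT\xi(n-k)},\qquad
\|Y_n\|=\sum_{\xi\ne0}\rho_\xi|Y_n(\xi)|,\qquad \alpha(n)=\|Y_n\|+\frac1n .
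$$

**Lemma A.2 (First-Order Response).**
$$
\Big|\tilde X(n)-\sum_{\xi\ne0}Y_n(\xi)\hat X(\xi)\Big|\le C(\alpha^2+\mathsf K\alpha)(n).
$$

*Proof.* Form $\tilde M^t$ from $M^t$ by replacing each key state, including that of the self term, with the phase-averaged state of its token. At the prediction position, in $C^3$ norm,
$$
\tilde M_c^t=\bar M_c+\sum_{\xi\ne0}Y_n(\xi)\sum_b\varsigma_b(\xi)F_{c,b}(\cdot\,;\xi)+O(1/n). \tag{4}
$$
Indeed, $y$ and $z$ contribute $O(1/n)$. Exact repetition contributes $\bar M_c$ at frequency zero, and $O(1/n)$ in total at the other frequencies by (1). The reordered copies contribute the displayed sum.

At any other position in copy $n$ or the suffix, (4) holds with term $\xi$ multiplied by a factor of modulus one. This is because the distances shift by a constant and only $O(1)$ tokens are removed. Thus $\|\tilde M^t-\bar M\|_{C^3}\le C\alpha(n)$ at all these positions.

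Now let $\mathrm{err}_\ell(n)$ be the largest distance there between the actual and phase-averaged states. In layer $\ell$,
$$
\|M^t-\tilde M^t\|_{C^1}\le C\big(1/n+\operatorname{Av}\mathrm{err}_{\ell-1}(n)\big).
$$
The induction in Lemma A.1 gives $\mathrm{err}_\ell\le C(\alpha+\mathsf K\alpha)$. Consequently $\|M^t-\tilde M^t\|_{C^1}\le C\mathsf K\alpha(n)$. Apply (2) to (4), and use the Lipschitz property to pass from $\tilde M^t$ to $M^t$. ∎

### A.3 Proof of Proposition 3.4 and Theorem 3.5

For exact repetition, $\alpha(n)=1/n$, so $|X^\varnothing(n)-\bar X|\le Cn^{-3/4}$. Lemma A.1 and the properties of $\mathsf K$ now give Proposition 3.4.

They also show that $X^\varnothing-\bar X\in\ell^2$ and $\|X^S-X^\varnothing\|_{\ell^2}\le C\|S\|$. By Cauchy–Schwarz, the sum in (3) converges absolutely and differs between the two schedules by at most $C(\|S\|+\|S\|^2)$. The boundary terms converge and obey the same bound. ∎

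### A.4 Pulses

Define the **area vector** of a frequency $\eta\in\Xi\setminus\{0\}$ by
$$
A(\eta)=-\sin(T\eta)\,[\operatorname{Re}\hat X(\eta),\operatorname{Im}\hat X(\eta)]
=-\tfrac{\mathrm i}2\sin(T\eta)\,[\hat X(\eta),\hat X(\eta)^*].
$$
Fix a finite set $\mathcal E\subset\Xi\setminus\{0\}$. Constants may now depend on $\mathcal E$.

Let $\mu_n\in[0,1]$ and $\eta_n\in\mathcal E$, with $\eta_{n+1}=\eta_n$ whenever $\mu_n\mu_{n+1}\neq0$. Define an ideal signal by
$$
Y_n^0(\pm\eta_n)=\tfrac12\mu_ne^{\pm\mathrm iT\eta_nn},
$$
with $Y_n^0=0$ at all other frequencies. Put
$$
\nu_n=\|Y_n-Y_n^0\|+1/n,\qquad r=\mu^2+\mathsf K\mu+\nu+\mathsf K\nu .
$$

**Lemma A.3 (Accumulated Area).** *We have $|\tilde X(n)|\le C(\mu_n+r_n)$. If $W=[N_1,N_2]$ and $\mu_{N_1}=\mu_{N_2}=0$, then*
$$
\Big|I(N_2)-I(N_1)-\sum_{n=N_1}^{N_2-1}\mu_n\mu_{n+1}A(\eta_n)\Big|
\le C\big(r_{N_1}+r_{N_2}+\|r\|_W\|\mu\|_W+\|r\|_W^2\big).
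$$

*Proof.* The sequence $\alpha$ is bounded and at most $C(\mu+\nu)$, so $\alpha^2\le C(\mu^2+\nu)$. Lemma A.2 gives
$$
\tilde X(n)=\mu_n\operatorname{Re}\big(e^{\mathrm iT\eta_nn}\hat X(\eta_n)\big)+O(r_n).
$$
For real $U,V$, antisymmetry gives
$$
[U\cos\phi-V\sin\phi,\;U\cos\phi'-V\sin\phi']=-\sin(\phi'-\phi)[U,V].
$$
Consecutive main terms therefore have bracket exactly $\mu_n\mu_{n+1}A(\eta_n)$. Substitute into (3) and apply Cauchy–Schwarz. ∎

Short pulses make the term $\mathsf K\mu$ small. Suppose that $\mu$ is supported on at most $2wN$ points beyond $N$. Then $\sum_n\mu_n\le\sqrt{2wN}\,\|\mu\|_{\ell^2}$, and the definition of $\mathsf K$ gives
$$
\|\mathsf K\mu\|_{[N',\infty)}\le C\sqrt w\,(N/N')^{1/4}\|\mu\|_{\ell^2}\qquad(N'\ge N). \tag{5}
$$

**Lemma A.4 (Rounding).** *Let $J$ be an interval of $k\ge1$ integers, $\eta\in\mathcal E$ and $\beta=\pm1$. There is $S_J\subseteq J$ such that, for every initial segment $J'$ of $J$,*
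$$
\sum_{\xi\neq0}\rho_\xi\Big|\sum_{n\in S_J\cap J'}e^{-\mathrm iT\xi n}-\frac\beta4|J'|\,1_{\xi=\pm\eta}\Big|\le C\sqrt k .
$$

*Proof.* Include each $n$ independently with probability $(1+\beta\cos(T\eta n))/2$. Each expression inside the absolute value has a mean made of geometric sums. Their weighted total is $O(1)$, by (1) applied at $0$ and $\pm\eta$.

For each $\xi$, Doob's inequality bounds the expected maximal deviation from the mean by $2\sqrt k$. Sum against $\rho_\xi$ and choose an outcome no larger than the expectation. ∎

A **pulse** has parameters $(N,k,w,\eta)$, where $wN$ is an integer and $2k\le wN\le N/4$. It applies Lemma A.4 with $\beta=1$ on $(N,N+k]$, and with $\beta=-1$ on $(N+wN,N+wN+k]$. For $k=0$ the pulse is empty.

Let $B_n$ be the running sum of these signs, which rises to $k$, stays there, and returns to zero. Take $\mu_n=B_n/(2n)$. The pulse uses at most $2k$ copies, all in $(N,2N)$, and satisfies (5). Also,
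$$
\mu_n\le \frac{k}{2n},\qquad \sum_n\mu_n\mu_{n+1}\asymp\|\mu\|_{\ell^2}^2\asymp \frac{wk^2}{N}. \tag{6}
$$
By Lemma A.4, its contribution to $n\nu_n$ is zero for $n\le N$ and at most $C\sqrt k$ afterwards.

### A.5 Area Vectors Point in Every Direction

In the rest of the appendix, area vectors and mediated effects are restricted to the coordinates in $\mathcal C$.

**Proposition A.5 (Positive Spanning).** *Under Assumption 3.3, for almost every $\theta$ there are a finite set $\mathcal E$ and $\gamma>0$ such that*
$$
\max_{\eta\in\mathcal E}\langle a,A(\eta)\rangle\ge\gamma|a|\qquad\text{for all }a\in\mathbb R^{\mathcal C}.
$$

*Proof.* We use the frequencies $\xi=k\omega_1$ with $k\ge1$. Assumption 3.1 implies that $\sin(T\xi)\ne0$ and that the points $e^{\mathrm ik\omega_1}$ are distinct.

Choose a token $b_0$ whose positions differ between $x$ and $x'$. Its signature is a nonzero polynomial in $e^{\mathrm i\xi}$. Hence there is $k_0$ with $\varsigma_{b_0}(k\omega_1)\ne0$ for all $k\ge k_0$.

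**Step 1. A single source sweeps no area.** We claim that $[X_i,X_i^*]=0$ for each source $i=(h,b)$.

If component $c$ lies in an earlier layer than $h$, its output does not respond, so coordinate $c$ vanishes. Otherwise, $O_c$ and $G_c$ depend on $M_h$ only through the output of $h$. The response of that output to $F_{h,b}$ is
$$
\kappa\,\big(v_h(\bar e_{\ell-1}(b))-\bar O_h\big)/Z_h,
$$
where $\kappa$ is a complex scalar and $Z_h>0$ is the phase-averaged normalizer. The responses of $O_c$ and $G_c$ are thus real vectors multiplied by one common complex scalar. Antisymmetry proves the claim.

**Step 2. Pairs of sources span.** We claim that, for each $k\ge k_0$ and almost every $\theta$, the vectors $[X_i,X_j^*]$ at frequency $k\omega_1$ span $\mathbb C^{\mathcal C}$. Their minors are real-analytic functions of $\theta$, so it suffices to give one example.

*Embeddings and FFN blocks.* Make the embeddings of $\mathcal V_x$ linearly independent, and make the embedding $e_*$ of the last token nonzero. Set all neurons to zero except one in the last layer. Choose its vectors $w^{\rm gate},w^{\rm up}$ independent and orthogonal to $\mathrm{LN}(e_*)$.

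The derivative of LN is invertible. We can therefore choose $f,f'\in\mathbb R^d$ along which the two pre-activations have derivatives $(1,0)$ and $(1,1)$ at $e_*$. Choose $\Delta\neq0$ orthogonal to $\Pi=\operatorname{span}(f,f')$, and $w^{\rm down}$ with $\sigma'(0)\langle\Delta,w^{\rm down}\rangle=1$.

View $g$ as a function of the state entering the last FFN block. At $e_*$, its gradient vanishes on $\Pi$, and its Hessian $Q$ satisfies
$$
Q(f,f)=0,\qquad Q(f,f')=1,\qquad Q(f',f')=2 .
$$

*Heads.* Put all queries and keys on the first axis of the first rotary plane, absorbing the factor $d_h^{-1/2}$. Every head uses the same scalar query $q(e)$. It is linear in $\mathrm{LN}(e)$, with $q(e_*)>0$ and $\partial_{f'}q(e_*)>0$. Such a query exists because $\mathrm{LN}(e_*)$ and $\partial_{f'}\mathrm{LN}(e_*)$ are independent. For a key equal to $1$, the coefficient at $k\omega_1$ is the modified Bessel value $\mathcal I_k(q)$, which is positive at $e_*$.

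Single out a head $c_*$ in the last layer. In every other head, give all template tokens key $1$. Choose their values to be multiples of $f'$ with $\pi$-mean zero, with value $f'$ at $b_0$. These heads have identically zero phase-averaged output, so all tokens reach the last layer unchanged.

In $c_*$, give $b_0$ key $1$ and value $f$. Give the other template tokens key $0$ and value $\lambda f$. Its output is
$$
\frac{\pi_{b_0}\mathcal I_0(q(e))+(1-\pi_{b_0})\lambda}{\pi_{b_0}\mathcal I_0(q(e))+1-\pi_{b_0}}\;f .
$$
Choose $\lambda$ so that this vanishes at $e_*$. Its derivative there along $f'$ is $\zeta f$ for some $\zeta>0$.

*Responses.* Call a head *early* if it is not in the last layer. Let $f_h\in\{f,f'\}$ be the direction in which $h$ writes. Adding $f_h$ to its output changes the input of the last FFN block, to first order, by
$$
u_h=\begin{cases}f'+\zeta f&h\text{ early},\\ f_h&\text{otherwise.}\end{cases}
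$$
It changes the output of head $c$ by $t_c(h)f_c$, where
$$
t_c(h)=1_{c=h}+\zeta\,1_{c=c_*,\ h\text{ early}}.
$$
The source $(h,b_0)$ produces a nonzero scalar multiple of this response.

That source also changes the Jacobian of head $h$. However, all heads still write into $\Pi$, on which the gradient vanishes at $e_*$. The Jacobian change therefore has no first-order effect on $\langle G_c,f_c\rangle$. The response of that quantity is the same scalar multiple of $Q(u_h,u_c)$.

Up to a nonzero factor, the bracket of the sources $(h,b_0)$ and $(h',b_0)$ thus has coordinates
$$
Q(u_h,u_c)\,t_c(h')-Q(u_{h'},u_c)\,t_c(h).
$$
Write $\mathbf 1_h$ for a coordinate vector. There are three cases to use.

- Two early heads give $(2+2\zeta)(\mathbf 1_{h'}-\mathbf 1_h)$.
- The head $c_*$ and another last-layer head $h'$ give $\mathbf 1_{h'}-\mathbf 1_{c_*}$.
- For $h$ early and $h'$ in the last layer, record the sum of the early coordinates and the sum of the last-layer coordinates. This pair is $(-1,1)$ if $h'=c_*$, and $(-2-\zeta,2)$ otherwise.

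The first two cases span the vectors for which both sums vanish. The two pairs in the third case have determinant $\zeta\neq0$. This proves the claim when $\mathcal C$ consists of all heads.

If $\mathcal C$ is a neuron outside the last layer, give it the activation $m(e)=\sigma(w^{\rm gate}\cdot\mathrm{LN}(e))q(e)$ and the output vector $tf'$. Use the sources $(h,b_0)$ and $(c_*,b_0)$, with $h$ in the first layer. Their bracket equals $t$ times a continuous function of $t$. At $t=0$, that function is a nonzero multiple of
$$
Q(f,f'+\zeta f)\,\partial_{f'}m(e_*)=\sigma'(0)q(e_*)\neq0 .
$$
Any small $t\ne0$ gives the required example.

**Step 3. A symmetry of the limit.** Let $\mathcal U$ be the set of $\theta$ for which the vectors $\mathrm{LN}(\bar e_\ell(b))$, $b\in\mathcal V_x$, are independent for each $\ell<L$. It is open, and it has full measure by analyticity and the example above.

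For $\theta\in\mathcal U$ and $\chi\in\mathbb R^{\mathcal J}$, define $\theta^\chi$ by changing only the key matrices. In head $h$, rotate the key of the phase-averaged state of $b$ by $R(\chi_{h,b})$. Leave the matrix unchanged on the orthogonal complement of those normalized states.

This replaces $\delta$ by $\delta-\chi_{h,b}$ in the corresponding logit, so zero-frequency coefficients do not change. By induction on layers, $\bar M$, $\bar e$ and $\Lambda$ do not change either. Hence $\theta\mapsto\theta^\chi$ is a diffeomorphism of $\mathcal U$, with inverse given by $-\chi$. It multiplies $X_i(\xi)$ by $e^{-\mathrm i\xi\chi_i}$.

Fix $\theta\in\mathcal U$ satisfying Step 2 for all $k\ge k_0$, and put $\phi=-\omega_1\chi$. By Step 1, the area vector of $\theta^\chi$ at $k\omega_1$ is $A_k(k\phi)$, where
$$
A_k(\psi)=-\tfrac{\mathrm i}2\sin(Tk\omega_1)\sum_{i\ne j}e^{\mathrm i(\psi_i-\psi_j)}[X_i(k\omega_1),X_j(k\omega_1)^*].
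$$

For real $a\neq0$ and $k\ge k_0$, the function $F=\langle a,A_k\rangle$ is a real trigonometric polynomial of mean zero. It is nonzero by Step 2, since the displayed characters are distinct.

Let $\psi$ be uniform on the torus. Each Fourier coefficient of $F$ has modulus at most $\mathbb E|F|$, so $\|F\|_\infty\le|\mathcal J|^2\,\mathbb E|F|$. Since $\mathbb EF_+=\mathbb E|F|/2$, we obtain
$$
\mathbb P\big(\langle a,A_k(\psi)\rangle>0\big)\ge c_2:=\frac1{2|\mathcal J|^2}. \tag{7}
$$

**Step 4. Independent phases.** Call a family of vectors *one-sided* if some $a\ne0$ has nonpositive inner product with all of them. Let $D=|\mathcal C|$. Consider $J\ge D$ vectors $A_{k_j}(\psi^{(j)})$, with $k_j\ge k_0$ and independent uniform phases.

If they are one-sided, the cone of such $a$ meets some closed orthant in a nonzero pointed polyhedral cone. This cone has an extreme ray. The ray is spanned by plus or minus the generalized cross product of $D-1$ independent vectors, chosen among the $J$ given vectors and the coordinate vectors. For $D=1$, the candidates are $\pm1$.

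There are at most $2(J+D)^{D-1}$ candidates, and each is independent of at least $J-D+1$ of the phases. By (7), the probability of being one-sided is at most
$$
q_J=2(J+D)^{D-1}(1-c_2)^{J-D+1},
$$
which tends to zero as $J\to\infty$.

**Step 5. The actual phases.** Fix $J$ and take $k_j=P^j$ for a large integer $P$. For uniform $\phi$, the law of $(P\phi,\dots,P^J\phi)$ converges weakly to Haar measure as $P\to\infty$. Indeed, each nontrivial Fourier coefficient is eventually zero.

Let $\Omega_P$ be the event in Step 4. It says that some nonzero candidate has nonpositive inner product with all $J$ vectors. It is therefore a fixed Boolean combination of sign conditions on trigonometric polynomials, whose number and degrees are bounded independently of $P$.

Pass to a subsequence on which each polynomial either vanishes identically or, after positive normalization, converges uniformly to a nonzero polynomial. The zero sets of the limits are closed and Haar-null. Outside any neighborhood of their union, $\Omega_P$ eventually agrees with one fixed set whose boundary lies in that union. By the portmanteau theorem, the probabilities of $\Omega_P$ under the two laws have the same limit.

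Thus the set of $\phi$ for which the whole sequence $(A_k(k\phi))_{k\ge1}$ is one-sided has measure at most $q_J$. Since $J$ is arbitrary, it has measure zero.

**Step 6. Almost every model.** Let $\mathcal Z$ be the closed set of $\theta$ for which $(A(k\omega_1))_{k\ge1}$ is one-sided. For almost every $\theta\in\mathcal U$, we have shown that $\theta^\chi\notin\mathcal Z$ for almost every $\chi$. By Fubini's theorem, some fixed $\chi$ has $\theta^\chi\notin\mathcal Z$ for almost every $\theta$. Diffeomorphisms preserve null sets, so $\mathcal Z$ is null.

For $\theta\notin\mathcal Z$, the open sets $\{a:\langle a,A(k\omega_1)\rangle>0\}$ cover the unit sphere. Compactness gives $\mathcal E$ and $\gamma$. ∎

From now on, fix $\theta$, $\mathcal E$ and $\gamma$ as in Proposition A.5.

### A.6 Proof of Theorem 3.6

**Step 1. Allocating the budget.** Replace $\Gamma(n)$ by $\min\{\Gamma(n),\varepsilon n,\sqrt n\}$. The series still diverges. If the original budget is at least $\sqrt n$ infinitely often, each such large $n$ contributes at least $1/4$ on $[n,2n]$. Otherwise the budget is eventually unchanged.

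Put $\Gamma_j=\lfloor\Gamma(2^j)/2\rfloor$, $\Gamma_{-1}=0$ and $k_j=\Gamma_j-\Gamma_{j-1}$. Monotonicity gives $\sum_j\Gamma_j^2/2^j=\infty$. The sequence $2^{-j/2}\Gamma_j$ is the convolution of $2^{-j/2}k_j$ with a summable geometric sequence. Hence $\sum_jk_j^2/2^j=\infty$.

Choose $w_j\to0$ so slowly that $w_j\ge1/j$ and $\sum_jw_jk_j^2/2^j=\infty$. Rounding up, we may assume that $w_j2^j$ is an integer. For every sufficiently large $j$, place a pulse $(2^j,k_j,w_j,\eta^{(j)})$. The frequencies $\eta^{(j)}\in\mathcal E$ are chosen in Step 3.

For $2^j\le n<2^{j+1}$, we have $s(n)\le2\Gamma_j\le\Gamma(n)$, as required. Let $W_j=[2^j,2^{j+1}]$ and $a_j=\sum_{n\in W_j}\mu_n\mu_{n+1}$. By (6) and $k_j\le2^{j/2}$,
$$
a_j\asymp\|\mu\|_{W_j}^2,\qquad a_j\to0,\qquad\sum_ja_j=\infty .
$$

**Step 2. Bounding the errors.** All estimates in this step are uniform in the frequencies. We have $\mu_n\le n^{-1/2}$ and
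$$
\nu_n\le\frac1n\Big(1+C\sum_{2^j<n}\sqrt{k_j}\Big)\le Cn^{-3/4}.
$$
Thus $r_n\le Cn^{-1/2}$, and $\mu^2+\nu+\mathsf K\nu$ is bounded by a fixed square-summable sequence. Applying (5) to each pulse gives
$$
\|\mathsf K\mu\|_{W_j}\le C\sum_{i\le j}2^{-(j-i)/4}\sqrt{w_ia_i}.
$$
Square this inequality, apply Cauchy–Schwarz and sum over $j$. Since $w_i\to0$ and $a_i$ is bounded,
$$
\sum_{j=j_1}^{j_2}\|r\|_{W_j}^2\le o(1)\Big(1+\sum_{j=j_1}^{j_2}a_j\Big).
$$
Here $o(1)\to0$ as $j_1\to\infty$, uniformly in $j_2$.

Put $V_j=I(2^j)-v$. Lemma A.3, Cauchy–Schwarz and the summability of $r_{2^j}$ yield
$$
V_{j+1}=V_j+a_jA(\eta^{(j)})+\mathcal R_j,\qquad
\sum_{j=j_1}^{j_2}|\mathcal R_j|\le o(1)\Big(1+\sum_{j=j_1}^{j_2}a_j\Big). \tag{8}
$$
In particular, $|V_{j+1}-V_j|\to0$.

**Step 3. Steering.** The vector $V_j$ depends only on earlier pulses. Choose $\eta^{(j)}$ so that $\langle V_j,A(\eta^{(j)})\rangle\le-\gamma|V_j|$.

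Fix $\tau>0$. For large $j$ with $|V_j|\ge\tau$, expanding the square gives
$$
|V_j+a_jA(\eta^{(j)})|\le|V_j|-\gamma a_j/2 .
$$
Suppose that $j_1$ is large and $|V_j|\ge\tau$ throughout $j_1\le j\le j_2$. Then (8) implies
$$
|V_{j_2+1}|\le|V_{j_1}|+\tau-\frac\gamma4\sum_{j=j_1}^{j_2}a_j .
$$
Since $\sum_ja_j=\infty$, every such excursion ends. The steps tend to zero, so every sufficiently late excursion starts with $|V_{j_1}|\le2\tau$. Therefore $\limsup_j|V_j|\le3\tau$. As $\tau$ was arbitrary, $V_j\to0$.

Finally, $\|\tilde X\|_{W_j}\le C(\|\mu\|_{W_j}+\|r\|_{W_j})\to0$. By (3), $\max_{N\in W_j}|I(N)-I(2^j)|\to0$. Hence $I(N)\to v$. ∎

### A.7 Proof of Theorem 3.7

For the upper bound, remove all elements of $S$ beyond $N$, which does not change $I^S(N)$. Then $\|S\|^2\le2\varepsilon^2N$, and Theorem 3.5 applies.

For the lower bound, choose $\eta\in\mathcal E$ with $\langle a,A(\eta)\rangle\ge\gamma$. Let $w_0\le1/4$ be a small constant and let $\varepsilon_1=w_0/2$. Use one pulse with
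$$
N_0=\lfloor N/2\rfloor,\qquad k=\lfloor\varepsilon N_0/2\rfloor,\qquad w=\lfloor w_0N_0\rfloor/N_0 .
$$
For large $\varepsilon^2N$ this is a valid pulse. It satisfies $s(n)\le\varepsilon n$, $\mu_n\le\varepsilon$ and $\|\nu\|_{\ell^2}\le C$.

Write $m=\|\mu\|_{\ell^2}$, so that $m^2\asymp w_0\varepsilon^2N$. By (5), $\|r\|_{\ell^2}\le C\sqrt{w_0}\,m+C$. Apply Lemma A.3 on $[N_0,N]$. Since $I^S(N_0)=I^\varnothing(N_0)$ and $I^\varnothing$ is bounded,
$$
\langle a,I^S(N)-I^\varnothing(N)\rangle\ge(c_3\gamma-C\sqrt{w_0})\,m^2-Cm-C,
$$
where $c_3>0$ is absolute. Fix $w_0$ so that the coefficient of $m^2$ is positive. The lower bound follows once $\varepsilon^2N$ exceeds a constant. ∎

### A.8 Proof of Theorem 3.8

**Step 1. Saturation.** For each $\xi\neq0$, the strong law of large numbers and the geometric-sum bound give $Y_n(\xi)\to0$ almost surely. The set $\Xi$ is countable, so dominated convergence gives $\alpha(n)\to0$. Lemma A.2 then shows that $X^S(n)\to\bar X$.

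**Step 2. Large increments under a tilted law.** Fix $c\in\mathcal C$, a frequency $\eta\in\mathcal E$ with $A_c(\eta)\ge\gamma$, and a level $U_0$. Let $w\le1/4$ and $K_0$ be constants chosen below.

Put $\beta_n=K_0/\sqrt N$ on the first $\lfloor wN\rfloor$ integers after $N$. Put $\beta_n=-K_0/\sqrt N$ on the next $\lfloor wN\rfloor$ integers, and $\beta_n=0$ elsewhere. For large $N$, consider the tilted law that reorders copy $n$ independently with probability
$$
p_n=p+\tfrac12\beta_n\cos(T\eta n).
$$
Set $\mu_n=(2n)^{-1}\sum_{k\le n}\beta_k$ and $m=\|\mu\|_{\ell^2}$. Then
$$
\sum_n\mu_n\mu_{n+1}\asymp m^2\asymp K_0^2w^3,
$$
and $\max_n\mu_n\to0$ as $N\to\infty$.

By (1), $\|\mathbb EY_n-Y_n^0\|\le C/n$. Each $Y_n(\xi)$ has variance at most $1/n$. Minkowski's inequality therefore gives
$$
\big(\mathbb E(\nu+\mathsf K\nu)(n)^2\big)^{1/2}\le Cn^{-1/2}, \tag{9}
$$
with $C$ independent of $w$ and $K_0$ once $N$ is large.

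By (5), (9) and Markov's inequality, $\|r\|_{[N,2N]}\le C\sqrt w\,m+C$ with tilted probability at least $1/2$. On that event, Lemma A.3 gives
$$
I_c(2N)-I_c(N)\ge(c_4\gamma-C\sqrt w)\,m^2-Cm-C,
$$
where $c_4>0$ is absolute. Choose $w$ small and then $K_0$ large, so that the right side exceeds $U_0$ for all large $N$.

**Step 3. Removing the tilt.** Under the original law, the likelihood ratio has second moment
$$
\prod_n\Big(1+\frac{(p_n-p)^2}{p(1-p)}\Big)\le\exp\Big(\frac{K_0^2}{p(1-p)}\Big).
$$
By Cauchy–Schwarz, the event $I_c(2N)-I_c(N)\ge U_0$ has original probability bounded away from zero for all large $N$. Define
$$
U=\limsup_{j\to\infty}\big(I_c(2^{j+1})-I_c(2^j)\big).
$$
The reverse Fatou lemma gives $\mathbb P(U\ge U_0)>0$ for every $U_0$.

**Step 4. A zero–one law.** Under the original law, (9) holds with $\mu=0$. Lemma A.3 then gives $\mathbb E\|\tilde X\|_{W_j}^2\le C$. By Borel–Cantelli, $\|\tilde X\|_{W_j}=O(j)$ almost surely.

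By Lemma A.1, changing finitely many copies changes $X(n)$ by $O(n^{-3/4})$. This change has norm $O(2^{-j/4})$ on $W_j$. It preserves the almost-sure event just described and, by (3), leaves $U$ unchanged on that event.

Kolmogorov's zero–one law now gives $\mathbb P(U\ge U_0)=1$ for every $U_0$. Thus $U=\infty$ almost surely, and $I_c^S(N)$ is unbounded. ∎
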